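\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lop}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of closed loop bounds for stochastic MPC with
intermittent observations and exact conditional predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Yan, Cannon and Goulart on output feedback model
predictive control (MPC) with packet losses asserts recursive feasibility and
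closed loop satisfaction of a discounted expectation constraint. This note
proves it, together with the accompanying cost bound, by comparing
trajectories on which the optimiser is switched off at consecutive times.
The proof allows any stabilising gains and any i.i.d.\ zero-mean noise of
finite variance, provided that the conditional expectations defining the MPC
problem are evaluated exactly. It covers the original semidefinite program
under the premise, built into the original definitions, that the observer
produces the conditional mean and covariance of the state. That premise is not
automatic for a fixed observer gain, and a Gaussian example shows that without
it the original formulas can violate both bounds. A modified controller
attains both bounds without the premise, using only the first two moments of
the noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

A predictive controller discards most of its plan at every sampling instant.
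An expectation constraint that holds for each plan therefore need not hold for
the trajectory actually followed. \citet{ycg22}, abbreviated YCG below, address
this difficulty for linear systems whose measurements are noisy and randomly
lost. At each instant they reset the constraint threshold to the value attained
by the remainder of the previous plan. Their main theorem (Theorem~7) states
that the online problem then stays feasible and that the closed loop meets the
original discounted constraint. Their Corollary~8 bounds the closed loop cost
by the initial optimal value.

The threshold update comes from \citet{ygc18}, and its output feedback form
first appeared in \citet{ycg20}. The proof in YCG starts from matrix
expressions for the predicted moments. It asserts that consecutive predictions
have the same distribution, infers a drift inequality for the thresholds, and
sums that inequality. The closest work by other authors is on
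\emph{reconditioning}, developed by \citet{wang21} for mission-wide chance
constraints and by \citet{bartos25} for receding horizon state feedback. There
too a new policy is measured against the old one, given current information.
Comparing policies that switch at successive times is the classical policy
improvement argument \citep{howard60,blackwell65}; see \citet{chang23} for
online policy improvement under a discounted constraint. No novelty is claimed
here for that principle.

This note applies the principle directly to sample paths. If predictions are
driven by the noise that the plant will actually receive, then keeping the old
plan changes nothing, and the online constraint says that replanning is no
worse than keeping it. The contributions are the following.
\begin{itemize}
\item For the MPC problem defined by conditional expectations (problem~(4) of
YCG) with stabilising gains, both bounds follow from one chain of inequalities
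(Theorem~\ref{thm:main}). The argument needs no moment formulas, no comparison
of distributions and no limiting remainder term.
\item Theorem~7 and Corollary~8 of YCG, which concern an explicit semidefinite
program, follow under that paper's identification of the observer variables
with the conditional mean and covariance (Corollary~\ref{cor:ycg}).
\item This identification is a hypothesis, although YCG present it as a
definition. If it is dropped, and only their Assumptions~1--3 and explicit
formulas are kept, then both bounds are false
(Proposition~\ref{prop:example}). That reading of the theorem is therefore
refuted here, not proved.
\item The same proof gives both bounds, without the identification, for a
modified controller that needs only the first two moments of the noise
(Corollary~\ref{cor:moments}).
\end{itemize}
No result of YCG is assumed. Their further results on undiscounted costs and
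uncertain arrival probabilities are not treated.

Sections~\ref{sec:problem} and~\ref{sec:controller} set out the model and the
control law, and Section~\ref{sec:opt} relates the online problem to the
semidefinite program. Section~\ref{sec:closed} contains the main proof.
Sections~\ref{sec:moments} and~\ref{sec:example}, which that proof does not
use, give the modified controller and the counterexample.
Section~\ref{sec:conclusion} concludes.

\emph{Notation}: For symmetric matrices, $\succeq$ is the semidefinite order,
and $\|x\|_Q^2:=x^\top Qx$. A list of vectors in parentheses is stacked into a
column. Relations between random variables hold almost surely. Numbered items
of YCG are those of the arXiv text.

\section{Problem description}\label{sec:problem}

\subsection{System model and available information}

The plant and the received measurement are
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad z_k=\gamma_k(Cx_k+v_k).
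\end{equation}
The sequences $\{w_k\}$, $\{v_k\}$, $\{\gamma_k\}$ are i.i.d., and are
independent of each other and of $x_0$. The noises $w_k$ and $v_k$ have mean
zero and covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The arrival
indicator $\gamma_k\in\{0,1\}$ has $\PP\{\gamma_k=1\}=\lambda$, and $x_0$ has
mean $\hat x_0$ and covariance $\Sigma_0$.

The optimisation at time $k$ may use $\F_k:=\sigma(z_j,\gamma_j:j<k)$, which
also determines the past inputs. The input $u_k$ may in addition use
$(z_k,\gamma_k)$. Let $\EE_k$ denote integration against a regular conditional
distribution given $\F_k$, so that $\F_k$-measurable quantities act as
constants.

\subsection{Control objective}

Fix $\beta\in(0,1)$, $Q\succeq0$, $R\succ0$, a matrix $H$ and a threshold
$\epsilon$. The aim is to keep
$\sum_{k\geq0}\beta^k\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\}$ small while ensuring
$\sum_{k\geq0}\beta^k\EE\{\|Hx_k\|^2\}\leq\epsilon$.

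\section{Controller design}\label{sec:controller}

\subsection{Plans and predictions}

The controller runs the observer
\begin{equation}\label{eq:observer}
\hat x_{k+1}=A\hat x_k+Bu_k+AM\zeta_k,\qquad
\zeta_k:=z_k-\gamma_kC\hat x_k ,
\end{equation}
and uses a feedback gain $K$. Write $\Phi:=A+BK$ and
$\Psi(\gamma):=A(I-\gamma MC)$. The gains are fixed as in Assumption~3 of YCG.

\begin{assumption}\label{ass:gains}
The matrix $\Phi$ is Schur stable, and every solution of
$\xi_{i+1}=\Psi(\gamma_i)\xi_i$ with deterministic $\xi_0$ tends to zero in
mean square.
\end{assumption}

The error $e_k:=x_k-\hat x_k$ satisfies
\begin{equation}\label{eq:error}
e_{k+1}=Ae_k-AM\zeta_k+Dw_k,\qquad \zeta_k=\gamma_k(Ce_k+v_k).
\end{equation}
The input does not appear, so $\{e_k\}$ and $\{\zeta_k\}$ are the same
square-integrable random variables under every control law. This is the
property behind the purified outputs of \citet{bental06}.

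Fix a horizon $N$. A \emph{plan} $\theta=(\mathbf c,\mathbf L)$ consists of
vectors $c_i$ and matrices $L_{i,j}$, $0\leq j\leq i$, which vanish for
$i\geq N$. To \emph{execute} $\theta$ from time $k$ is to run
\eqref{eq:plant}--\eqref{eq:observer} from
$(x_{0|k},\hat x_{0|k})=(x_k,\hat x_k)$ with the inputs
\begin{equation}\label{eq:plan}
u_{i|k}=K\hat x_{i|k}+c_i+\sum_{j=0}^{i}L_{i,j}\zeta_{k+j},\qquad i\geq0,
\end{equation}
and with the plant's own future noise $(w_{k+i},v_{k+i},\gamma_{k+i})$. Define
\begin{equation}\label{eq:JG}
J_k(\theta):=\sum_{i=0}^\infty\beta^i
\EE_k\{\|x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\},\qquad
G_k(\theta):=\sum_{i=0}^\infty\beta^i\EE_k\{\|Hx_{i|k}\|^2\}.
\end{equation}
The future noise is independent of $(x_k,\F_k)$. Driving the predictions with
an independent copy of it would therefore give the same functions.

\subsection{Receding horizon implementation}

At time $k$ the controller selects an $\F_k$-measurable solution of
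\begin{equation}\label{eq:mpc}
\theta_k^*\in\arg\min_\theta\ J_k(\theta)\quad\text{s.t.}\quad
G_k(\theta)\leq\mu_k
\end{equation}
and applies its first input, $u_k=u_{0|k}$. This is problem~(4) of YCG. If
$\theta_k^*$ has entries $c_i^*$, $L_{i,j}^*$, the \emph{shifted plan}
$\theta_{k+1}^\circ$ has entries
\begin{equation}\label{eq:shift}
c_i^\circ:=c_{i+1}^*+L_{i+1,0}^*\zeta_k,\qquad
L_{i,j}^\circ:=L_{i+1,j+1}^* .
\end{equation}
It is $\F_{k+1}$-measurable. The thresholds are
\begin{equation}\label{eq:mu}
\mu_0:=\epsilon,\qquad \mu_k:=G_k(\theta_k^\circ)\quad(k\geq1).
\end{equation}
The shift only moves the observed term into the constant:
\begin{equation}\label{eq:same}
c_i^\circ+\sum_{j=0}^{i}L_{i,j}^\circ\zeta_{k+1+j}
=c_{i+1}^*+\sum_{j=0}^{i+1}L_{i+1,j}^*\zeta_{k+j}.
\end{equation}
Hence executing $\theta_{k+1}^\circ$ from time $k+1$ is, on every sample path,
the same as continuing to execute $\theta_k^*$.

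\section{MPC optimisation}\label{sec:opt}

This section checks that \eqref{eq:mpc} is well posed and identifies it with
the semidefinite program~(23) of YCG. That program arises in two steps.

The first step replaces the infinite tails in \eqref{eq:JG}. Let $X_i$ be the
second moment matrix of $(e_{k+i},\hat x_{i|k})$ under $\EE_k$. For $i\geq N$,
equations \eqref{eq:observer}--\eqref{eq:plan} give $X_{i+1}=\Lop(X_i)+W$,
where
\begin{gather*}
\Lop(X):=\EE\{\tilde\Psi X\tilde\Psi^\top\},\qquad
W:=\EE\{\tilde D\diag(\Sigma_v,\Sigma_w)\tilde D^\top\},\\
\tilde\Psi:=\begin{bmatrix}\Psi(\gamma)&0\\ \gamma AMC&\Phi\end{bmatrix},
\qquad
\tilde D:=\begin{bmatrix}-\gamma AM&D\\ \gamma AM&0\end{bmatrix},
\end{gather*}
and $\gamma$ is distributed as $\gamma_0$. With
$\bar P:=\sum_{i\geq N}\beta^iX_i$, the terms $i\geq N$ of $J_k$ and $G_k$ sum
to $\tr(Z_1\bar P)$ and $\tr(Z_2\bar P)$, where
\[
Z_1:=[I\ \ I]^\top Q\,[I\ \ I]+[0\ \ K]^\top R\,[0\ \ K],\qquad
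Z_2:=[H\ \ H]^\top[H\ \ H].
\]
YCG replace $\bar P$ by a symmetric decision variable $P$ subject to
\begin{equation}\label{eq:lmi}
P\succeq\beta\Lop(P)+\beta^NX_N+\frac{\beta^{N+1}}{1-\beta}W ,
\end{equation}
and they compute $\mu_k$ from the corresponding equation.

\begin{lem}\label{lem:tail}
Under Assumption~\ref{ass:gains}, $\bar P$ is finite. It is the least solution
of \eqref{eq:lmi}, and the only solution with equality.
\end{lem}

\begin{proof}
In the noise-free recursion with matrix $\tilde\Psi$, the first block is
bounded in mean square. So is the second, since it is the response of the
stable matrix $\Phi$ to an input bounded in mean square. Thus
$\Lop^n(\xi\xi^\top)$ is bounded in $n$ for each vector $\xi$, and by linearity
so is $\Lop^n(X)$ for each symmetric $X$. Consequently $X_i=O(i)$ and $\bar P$
is finite. Summing $\beta^{i+1}X_{i+1}=\beta^{i+1}(\Lop(X_i)+W)$ over $i\geq N$
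shows that $\bar P$ satisfies \eqref{eq:lmi} with equality. Since $\Lop$
preserves order, any solution $P$ satisfies
$P-\bar P\succeq\beta^n\Lop^n(P-\bar P)\to0$, with equality if
\eqref{eq:lmi} holds with equality.
\end{proof}

As $Z_1,Z_2\succeq0$, the first step changes neither the feasible plans, the
optimal plans, the optimal value nor the thresholds.

The second step evaluates the remaining moments. For each pattern of future
losses, the predictions are affine in $e_k$ and the future noise. Hence $J_k$
and $G_k$ depend on the conditional law of $e_k$ only through its first two
moments. The explicit formulas (15)--(17) and (26) of YCG result from
substituting
\begin{equation}\label{eq:C}
\EE_k\{e_k\}=0,\qquad \EE_k\{e_ke_k^\top\}=\Sigma_k\qquad(k\geq0),
\tag{C}
\end{equation}
where $\Sigma_k$ is generated by
\begin{equation}\label{eq:Sigma}
\Sigma_{k+1}=\Psi(\gamma_k)\Sigma_k\Psi(\gamma_k)^\top
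+\gamma_kAM\Sigma_vM^\top A^\top+D\Sigma_wD^\top .
\end{equation}
YCG adopt \eqref{eq:C} in their Sections~3.1 and~4.1, where $\hat x_k$ and
$\Sigma_k$ are defined as conditional moments and are also taken to obey
\eqref{eq:observer} and \eqref{eq:Sigma}. Call the control law obtained from
both steps the \emph{explicit controller}. It solves \eqref{eq:mpc} at $k=0$,
and under \eqref{eq:C} it coincides with \eqref{eq:mpc}--\eqref{eq:mu} at all
times.

\begin{rem}\label{rem:exist}
A feasible problem \eqref{eq:mpc} has a measurable solution. Indeed $J_k$ and
$G_k$ are finite convex quadratics, and they depend on $\theta$ only through
$(u_{0|k},\ldots,u_{N-1|k})$. These inputs range over a finite-dimensional
affine subspace of conditional $L^2$, on which $J_k$ is coercive because
$R\succ0$. So the minimum is attained. The minimiser of least norm is a
semialgebraic, hence Borel, function of the problem's coefficients.
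\end{rem}

\section{Closed loop properties}\label{sec:closed}

The closed loop is now compared with trajectories on which replanning stops.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:gains} hold and let \eqref{eq:mpc} be feasible at
$k=0$. Under the control law \eqref{eq:mpc}--\eqref{eq:mu}, the problem is
feasible at every $k$, and
\begin{align}
\sum_{k=0}^\infty\beta^k\EE\{\|Hx_k\|^2\}&\leq\epsilon,\label{eq:con}\\
\sum_{k=0}^\infty\beta^k\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\}&\leq J_0(\theta_0^*).
\label{eq:cost}
\end{align}
\end{thm}

\begin{proof}
For $k\geq1$ the plan $\theta_k^\circ$ is feasible by \eqref{eq:mu}, and so
\begin{equation}\label{eq:better}
G_k(\theta_k^*)\leq G_k(\theta_k^\circ),\qquad
J_k(\theta_k^*)\leq J_k(\theta_k^\circ).
\end{equation}
Let $x^{(k)}$ be the trajectory that follows the closed loop until time $k$
and then executes $\theta_k^*$ for ever. Put
\[
S_k:=\sum_{t=0}^\infty\beta^t\EE\{\|Hx_t^{(k)}\|^2\},\qquad
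a_k:=\sum_{t=0}^{k-1}\beta^t\EE\{\|Hx_t\|^2\}.
\]
By \eqref{eq:same}, $x^{(k-1)}$ also follows the closed loop until time $k$,
and then executes $\theta_k^\circ$. Therefore, in $[0,\infty]$,
\[
a_k\leq S_k=a_k+\beta^k\EE\{G_k(\theta_k^*)\}
\leq a_k+\beta^k\EE\{G_k(\theta_k^\circ)\}=S_{k-1}.
\]
Every partial sum $a_k$ is thus at most $S_0=G_0(\theta_0^*)\leq\epsilon$,
which is \eqref{eq:con}. The same chain, with $\|x\|_Q^2+\|u\|_R^2$ in place of
$\|Hx\|^2$ and $J_k$ in place of $G_k$, gives \eqref{eq:cost}.
\end{proof}

\begin{cor}[Theorem~7 and Corollary~8 of YCG]\label{cor:ycg}
Let Assumption~\ref{ass:gains} and \eqref{eq:C} hold. If the program of the
explicit controller is feasible at $k=0$, then it is always feasible and the
closed loop satisfies \eqref{eq:con} and \eqref{eq:cost}.
\end{cor}

\begin{proof}
By Section~\ref{sec:opt}, this controller is the one in
Theorem~\ref{thm:main}.
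\end{proof}

\begin{rem}\label{rem:scope}
The chain uses only \eqref{eq:same}, \eqref{eq:better}, nonnegativity of the
stage functions and the law of total expectation. It therefore allows different
discount factors in the cost and the constraint, and suboptimal plans that
satisfy \eqref{eq:better}. Started at time $k$ under $\EE_k$, it gives
$\sum_{i\geq0}\beta^i\EE_k\{\|Hx_{k+i}\|^2\}\leq\mu_k$.
\end{rem}

\begin{rem}\label{rem:C}
Condition \eqref{eq:C} is restrictive. Since $\zeta_k$ is
$\F_{k+1}$-measurable, \eqref{eq:C} and \eqref{eq:error} give
\[
0=\EE_k\{e_{k+1}\zeta_k^\top\}
=\lambda A\bigl(\Sigma_kC^\top-M(C\Sigma_kC^\top+\Sigma_v)\bigr).
\]
For $\lambda>0$, then, $AM$ must be the Kalman predictor gain for every
$\Sigma_k$ that occurs. Theorem~\ref{thm:main} has no such restriction, but its
controller needs the true conditional mean and covariance of $x_k$. When $x_0$
and the noise are Gaussian, the Kalman filter with intermittent observations
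supplies them \citep{sinopoli04}, and it can be run alongside
\eqref{eq:observer}.
\end{rem}

\section{A controller using only two moments}\label{sec:moments}

If only the means and covariances of the noise are known, $\EE_k$ cannot in
general be evaluated. The proof above, however, does not depend on which
information is used for conditioning. This suggests conditioning on the losses
alone, through $\G_k:=\sigma(\gamma_j:j<k)$. The idea is related to indirect
feedback MPC \citep{hewing20,muntwiler22}, whose constraints are likewise not
conditioned on the latest measurements.

Let $s_k:=(1,\hat x_k,\mathbf c_k^\circ)$, where
$\theta_k^\circ=(\mathbf c_k^\circ,\mathbf L_k^\circ)$ and
$\mathbf c_0^\circ:=0$. The \emph{modified controller} is
\eqref{eq:mpc}--\eqref{eq:mu} with two changes. In \eqref{eq:JG}, $\EE_k$ is
replaced by $\EE\{\,\cdot\mid\G_k\}$. The plans have the form
$\theta=(Fs_k,\mathbf L)$, with $\G_k$-measurable matrices $(F,\mathbf L)$ as
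decision variables.

\begin{cor}\label{cor:moments}
Under Assumption~\ref{ass:gains}, the modified controller solves a convex
quadratic program of fixed size with one convex quadratic constraint. Its
coefficients depend on the underlying distributions only through
$\hat x_0,\Sigma_0,\Sigma_w,\Sigma_v,\lambda$. At $k=0$ it has the same
feasible plans and optimal value as \eqref{eq:mpc}. If it is feasible at $k=0$,
then it is always feasible, and \eqref{eq:con} and \eqref{eq:cost} hold.
\end{cor}

\begin{proof}
Put $\eta_k:=(e_k,s_k)$. By \eqref{eq:observer}--\eqref{eq:plan} and
\eqref{eq:shift},
$\eta_{k+1}=\mathcal A_k\eta_k+\mathcal B_k\,(v_k,w_k)$, where the matrices
$\mathcal A_k$, $\mathcal B_k$ are determined by $\gamma_k$ and the decision at
time $k$. They are therefore $\G_{k+1}$-measurable. By independence,
$Y_k:=\EE\{\eta_k\eta_k^\top\mid\G_k\}$ obeys
\[
Y_{k+1}=\mathcal A_kY_k\mathcal A_k^\top
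+\mathcal B_k\diag(\Sigma_v,\Sigma_w)\mathcal B_k^\top ,
\]
and $Y_0$ is determined by $\hat x_0$ and $\Sigma_0$. For each pattern of future
losses, the predictions are linear in $\eta_k$ and the future noise, with
coefficients affine in $(F,\mathbf L)$. The cost and constraint are thus convex
quadratics in $(F,\mathbf L)$, determined by $Y_k,\Sigma_w,\Sigma_v,\lambda$.
Lemma~\ref{lem:tail} and Remark~\ref{rem:exist} apply with $\G_k$ in place of
$\F_k$.

At $k=0$ both $\sigma$-fields are trivial and $s_0$ is a nonzero constant, so
every plan is available. For $k\geq1$ the shifted plan is available, because
$\mathbf c_k^\circ$ is a block of $s_k$ and $\mathbf L_k^\circ$ is
$\G_{k-1}$-measurable. Hence the problem is feasible, \eqref{eq:better} holds,
and the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Numerical example}\label{sec:example}

The following example, computed exactly, shows that \eqref{eq:C} cannot be
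omitted from Corollary~\ref{cor:ycg}. Write $x_k=(p_k,q_k,r_k)$ and take
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
C=\begin{bmatrix}0&0&1\end{bmatrix},\quad
H=\begin{bmatrix}1&0&0\end{bmatrix},\quad D=I .
\]
Let $x_0$ and $v_k$ be Gaussian, with $\hat x_0=0$, $\Sigma_0=\diag(0,0,1)$,
$\Sigma_v=0.1$ and $\Sigma_w=0$. Set
\[
Q=H^\top H,\quad R=0.01,\quad \beta=0.8,\quad\lambda=0.6,\quad
\epsilon=0.3,\quad N=2 .
\]
The gains are those suggested in Remark~2 of YCG, namely the LQ-optimal gain
$K=[\,0\ \ {-1/(1+R)}\ \ 0\,]$ and the steady state Kalman gain, which here is
$M=0$. Both $\Phi$ and $\Psi(\gamma)=A$ are nilpotent. So
Assumption~\ref{ass:gains} holds, $(A,B)$ is stabilisable and $(A,C)$ is
detectable, and Assumptions~1--3 of YCG are met.

\begin{prop}\label{prop:example}
For these data the program of the explicit controller is feasible at $k=0$,
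with optimal value below $0.3$. In closed loop, the left-hand sides of
\eqref{eq:con} and \eqref{eq:cost} are both at least $0.64$.
\end{prop}

\begin{proof}
Since $M=0$ and $\hat x_0=0$, the last two entries of every actual or predicted
estimate vanish. The term $K\hat x_{i|k}$ in \eqref{eq:plan} is therefore zero.

At $k=0$, take $L_{1,0}=-1$ and all other entries zero. Then
$u_{1|0}=-\gamma_0(r_0+v_0)$ and $p_{2|0}=(1-\gamma_0)r_0-\gamma_0v_0$, and all
other $u_{i|0}$ and $p_{i|0}$ vanish. For this plan
\[
G_0=\beta^2(1-\lambda+\lambda\Sigma_v)=0.2944,\qquad
J_0=G_0+\beta R\lambda(1+\Sigma_v)=0.29968,
\]
which proves the first claim.

At $k=1$ we have $\hat x_1=(u_0,0,0)$, and \eqref{eq:Sigma} gives
$\Sigma_1=\diag(0,1,0)$. The explicit formulas thus treat $q_1$ as having mean
zero and variance one, whatever was observed. The future innovations are
$\gamma_jv_j$, $j\geq1$, which are independent of $q_1$. With
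$b_i:=c_i^2+\lambda\Sigma_v\sum_{j\leq i}L_{i,j}^2$, the explicit constraint
and cost functions are
\[
\bar G_1(\theta)=u_0^2+\beta(1+b_0)+\beta^2b_1,\qquad
\bar J_1(\theta)=\bar G_1(\theta)+R(b_0+\beta b_1).
\]
Both are uniquely minimised by $\theta=0$, which is feasible because
$\bar G_1(0)\leq\bar G_1(\theta_1^\circ)=\mu_1$. Hence $u_1=0$ and
$p_2=q_1=r_0$. Time $2$ alone then contributes at least
$\beta^2\EE\{r_0^2\}=0.64$ to each closed loop sum.
\end{proof}

Here $\EE_1\{q_1\}=z_0/(1+\Sigma_v)$, whereas the observer reports zero. The
first plan meets the constraint by using $z_0$ to cancel $q_1$. The second
optimisation ignores the correlation between them and removes the cancelling
input. This is where the equality of distributions asserted in YCG fails for
the explicit formulas. On the same data, the controllers of
Theorem~\ref{thm:main} and Corollary~\ref{cor:moments} keep both sums at or
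below $0.3$.

\section{Conclusion}\label{sec:conclusion}

With stabilising gains and exact conditional expectations, one further
replanning step cannot increase either expected discounted sum. Both closed
loop bounds follow at once. The explicit program of YCG inherits them when its
observer produces the conditional mean and covariance, and it can violate them
otherwise. If only two moments of the noise are known, the bounds are retained
by conditioning on the packet losses and optimising over affine plans.

\end{document}
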